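\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\bs x}
\newcommand{\xb}{\bar{\bs x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks[1]

\title{For flat sparse vectors and low-degree decoders, the best linear terms in a Gaussian quadratic system are worth their Shannon capacity}
\author{Claude}
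\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector $\x_0\in\mathbb S^{n-1}$, with $k=n^{\gamma+o(1)}$ and $0<\gamma<1$, from $m$ measurements $(1-\lambda)\la\bs A_i,\x_0\x_0^T\ra+\lambda\la\bs c_i,\x_0\ra$. The $\bs A_i$ are Gaussian. The external field $\bs c_i$ may be designed, independently of the $\bs A_i$ and with no more energy than a Gaussian field. Let $h=\lambda/(1-\lambda)$. For fixed $\lambda$, and for signals whose nonzero entries have asymptotically equal magnitudes, we find a sharp threshold at
\[
m^\star=k\log(n/k)\,\max_{0\le q<1}\frac{2q}{\log\frac{1+h^2}{1-q^2}} .
\]
Above it, an explicit random design allows recovery in polynomial time. Below it, every design fails with high probability for all decoders that are polynomials of degree $n^\delta$ in the $\bs A_i$, even if their coefficients depend arbitrarily on the measurements and on the field. At $m^\star$, the Shannon capacity of the linear terms equals the free energy barrier of the purely quadratic system. For vanishing fields with $k\lambda\to\infty$, we give a design that recovers any fixed $k$-sparse unit vector, up to sign, from $m\gg k\log(n)/\lambda$ measurements. For $m\ge k$, and up to factors $n^{o(1)}$, the same low-degree decoders need $\min(k/\lambda,k^2,n)$ measurements with any design, and $\min(k/\lambda^2,k^2,n)$ with an i.i.d.\ Gaussian field.
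\end{abstract}

\section{Introduction}

\subsection{Quadratic equations and the design of the external field}

A $k$-sparse vector of $\R^n$ is determined by $O(k)$ generic quadratic equations. For a general signal, the known efficient methods nevertheless need about $\min(k^2,n)$ Gaussian equations. This square root bottleneck affects convex relaxations~\cite{LV,OJFEH} as well as the initialization of descent methods~\cite{Sol,WHH}. It recedes when the signal has a large entry~\cite{LWB,Cosse2}, so the difficult signals are the flat ones.

A strong external field trivializes the landscape of a spherical spin glass~\cite{BCNS}. Guided by this fact, Cosse~\cite{Cosse1} asked whether linear terms can remove the bottleneck, and introduced the measurements $(1-\lambda)\la\bs A_i,\x_0\x_0^T\ra+\lambda\la\bs c_i,\x_0\ra$. Dividing by $1-\lambda$, we write them as
\begin{align}
\bs b=\cA(\x_0\otimes\x_0)+h\,\bs C\x_0,\qquad h=\frac{\lambda}{1-\lambda},\label{model}
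\end{align}
where $\cA(\bs X)=(\la\bs A_i,\bs X\ra)_{i\le m}$, the $\bs A_i\in\R^{n\times n}$ have i.i.d.\ $N(0,1)$ entries, and $\bs C$ has rows $\bs c_i$. Let $\tilde\mu_0=\sqrt k\|\x_0\|_\infty$. For i.i.d.\ Gaussian $\bs C$, the main result of~\cite{Cosse1} guarantees recovery by a semidefinite program when $m\gtrsim k^2\tilde\mu_0^4/h^2$ and $\lambda\gtrsim\tilde\mu_0k^{-1/2}$, up to logarithms. This improves on $k^2$ only when $\lambda\to1$, and it concerns one field and one algorithm.

In the linear theory, what can be decoded efficiently depends strongly on how the energy of the measurements is distributed. Power allocation brings sparse superposition codes to capacity~\cite{JB,VTB}, and a seed lets message passing cross the hard phase of compressed sensing~\cite{KMSSZ}. This suggests treating the quadratic part of~\eqref{model} as imposed and the field as a resource. \emph{How many quadratic equations are needed when a field of strength $\lambda$ is used in the best possible way?} An answer requires a design, together with a lower bound that holds for all designs. We give both, with matching constants when $\lambda$ is fixed.

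We first fix the setting. Throughout, $n\to\infty$, $k=n^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$, and $L=\log(n/k)$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Norms of vectors and tensors are Euclidean unless indicated, $P_R$ is the orthogonal projector onto $R$, and $\bs A\in\R^m\otimes\R^n\otimes\R^n$ collects the $\bs A_i$. The letter $C$ denotes constants that do not depend on $n$.

\begin{itemize}
\item A \emph{flat random signal} is a uniformly random signed permutation of a unit vector that has $k$ nonzero entries, all of magnitude $(1+o(1))/\sqrt k$ uniformly. The magnitudes may be equal, or may themselves be random.
\item A \emph{design} is a matrix $\bs C$, deterministic or random, independent of $(\bs A,\x_0)$. It is \emph{admissible} if $\|\bs C\x_0\|^2\le(1+o(1))m$ w.h.p.\ for the flat random signal under consideration. The i.i.d.\ Gaussian field and the designs built below are admissible for every flat random signal.
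\item A \emph{decoder of degree $D$} is a vector $\bs f\in\R^n$ of polynomials of degree at most $D$ in the entries of $\bs A$. Its coefficients are arbitrary measurable functions of $\bs b$, of $\bs C$, and of auxiliary randomness, including the randomness used to draw $\bs C$. Its \emph{overlap} is $\ov(\bs f)=\la\bs f,\x_0\ra^2/\|\bs f\|^2$, with $\ov(0)=0$.
\item An algorithm \emph{recovers $\x_0$ in polynomial time} if it reaches accuracy $2^{-t}$ in $\mathrm{poly}(n,m,t)$ arithmetic operations, for every $t$.
\end{itemize}

These decoders include the usual low-degree estimators~\cite{SW}, and they may spend unlimited time on the linear part of the problem. Since $\E\la\bs f,\x_0\ra\le(\E\|\bs f\|^2)^{1/2}(\E\ov(\bs f))^{1/2}$, a high-probability bound on the overlap implies the usual bound on the low-degree correlation.

\subsection{Main results}

For $h>0$ define
\begin{align}
\alpha^\star(h)=\max_{0\le q<1}\frac{2q}{\log\frac{1+h^2}{1-q^2}},\qquad
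\Phi_\alpha(q)=q-\frac\alpha2\log\frac{1+h^2}{1-q^2}.\label{potential}
\end{align}
The function $\Phi_\alpha$ is strictly concave and negative at $0$. It takes a positive value exactly when $\alpha<\alpha^\star(h)$. For $\alpha\le\alpha^\star(h)$, let $q(\alpha)\in(0,1)$ be its smallest zero.

\begin{theorem}\label{thmFixed}
Fix $h>0$ and $\alpha>0$, and let $m=\lfloor\alpha kL\rfloor$.
\begin{enumerate}[(a)]
\item If $\alpha>\alpha^\star(h)$, there are an admissible design and an algorithm which, for any fixed $k$-sparse $\x_0\in\mathbb S^{n-1}$ with $\tilde\mu_0=1+o(1)$, recover $\x_0$ in polynomial time w.h.p. For the same design and signals, a decoder of degree $(\log n)^{O(1)}$ has overlap $1-o(1)$ w.h.p.
\item If $\alpha<\alpha^\star(h)$, then for every $\varepsilon>0$ there is $\delta>0$ with the following property. For a flat random signal, every admissible design and every decoder $\bs f$ of degree at most $n^\delta$ satisfy $\ov(\bs f)\le q(\alpha)+\varepsilon$ w.h.p.
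\item In the setting of (b), some admissible design and some decoder of degree $(\log n)^{O(1)}$ reach overlap at least $q(\alpha)-\varepsilon$ w.h.p.
\end{enumerate}
\end{theorem}

With $m=\alpha kL$, the condition $\alpha>\alpha^\star(h)$ reads
\begin{align}
\frac m2\log(1+h^2)\;>\;\max_{0\le q<1}\Big[\,qkL-\frac m2\log\frac1{1-q^2}\,\Big].\label{law}
\end{align}
The left side is the Shannon capacity of the linear terms when the quadratic terms are viewed as noise. On the right, $qkL$ is the entropy of a fraction $q$ of the signal, and the second term is the evidence that the quadratic equations give for a correct guess of that fraction. We call the maximum the free energy barrier. The field therefore does not need to carry all $kL$ nats of the signal. It needs to pay for the barrier, and in our class of decoders no design pays less.

For instance, $\alpha^\star(1)\approx1.05$ at $\lambda=1/2$, and $\alpha^\star(h)\sim1/h$ as $h\to0$. The second result shows that the rate $1/h$ persists for vanishing fields, and that the i.i.d.\ field does not attain it.

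\begin{theorem}\label{thmWeak}
Let $h=h_n\in(0,1]$.
\begin{enumerate}[(a)]
\item If $kh\to\infty$ and $mh/(k\log n)\to\infty$, there are an admissible design and an algorithm which, for any fixed $k$-sparse $\x_0\in\mathbb S^{n-1}$, recover $\x_0$ up to sign in polynomial time w.h.p.
\item Fix $\varepsilon>0$ and let $k\le m\le n^{-\varepsilon}\min(k/h,\,k^2,\,n)$. For a flat random signal and any admissible design, every decoder of degree at most $n^{\varepsilon/22}$ has overlap $o(1)$ w.h.p.
\item If $\bs C$ has i.i.d.\ $N(0,1)$ entries, the conclusion of (b) holds for $k\le m\le n^{-\varepsilon}\min(k/h^2,\,k^2,\,n)$.
\end{enumerate}
\end{theorem}

Take $k\le\sqrt n$ and $\lambda=k^{-\beta}$ with $0<\beta<1$. A designed field then allows recovery from $k^{1+\beta+o(1)}$ equations, with no incoherence assumption. With an i.i.d.\ field, low-degree decoders still need $k^{2-o(1)}$ equations when $\beta\ge1/2$.

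Our lower bounds are unconditional, but they concern a restricted class of decoders. In particular they do not cover lattice reduction, which can exploit exactly discrete amplitudes in noiseless data~\cite{GZ}. They do apply to continuously distributed amplitudes. They also apply when independent noise is added to $\bs b$, since a decoder can add this noise itself.

The design of Theorem~\ref{thmFixed} adapts the power allocation and successive decoding of Joseph and Barron~\cite{JB}. The difference is that decoded entries turn quadratic terms into linear ones, so the field can be switched off on a large part of the coordinates. The main work is in the converse. Existing low-degree bounds for estimation rely on independent latent variables~\cite{SW,SohnWein} or, in the Franz--Parisi approach of~\cite{TWZ} (see~\cite{BEHSWZ} for detection), on additive noise and nonnegative cumulants. Here the equations are noiseless, and an arbitrary design produces a posterior with no such structure. We prove a criterion (Proposition~\ref{propCriterion}) that needs only an exponential moment of the overlap of two replicas. One ingredient is Kane's anticoncentration inequality~\cite{Kane}, which was used for testing lower bounds in~\cite{DKLP}. To bring the posterior within reach of the criterion, we reveal its unusually likely patterns, an idea taken from the decompositions into dense sources of~\cite{GLMWZ}.

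Section~\ref{secUpper} constructs the designs. Section~\ref{secWeak} proves the criterion and the lower bounds of Theorem~\ref{thmWeak}. Section~\ref{secSharp} proves Theorem~\ref{thmFixed}(b).

\section{\label{secUpper}Recovery with a designed field}

\subsection{Proof outline for a fixed field strength}

We use two propositions, proved in section~\ref{secUpperAux}.

\begin{proposition}\label{propLayers}
Fix $h>0$, $0<\alpha_0\le\alpha^\star(h)$, $\alpha>\alpha_0$ and $\varepsilon>0$, and let $m=\lfloor\alpha kL\rfloor$. There are an admissible design and a polynomial-time decoder $\bs u$ of degree $(\log n)^{O(1)}$ with the following property. For any $k$-sparse unit vector $\x_0$ with $\tilde\mu_0=1+o(1)$, w.h.p.\ $\bs u$ is within $o(1)$ of the restriction of $\x_0$ to a set of coordinates that carries squared norm at least $q(\alpha_0)-\varepsilon$. If $\alpha_0=\alpha^\star(h)$, then $\|\bs u-\x_0\|=o(1)$ w.h.p.
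\end{proposition}

\begin{proposition}\label{propLocal}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\x_0$ be a $k$-sparse unit vector, let $1\le s\le n$, and let $\cA'$ be a Gaussian map with $m'\ge C_1(k+s\log(en/s))$ rows. W.h.p., $\x_0$ can be recovered in polynomial time from $\cA'(\x_0\otimes\x_0)$ and any $\bs u$ with $\|\bs u-\x_0\|\le c_1$ and $|\supp\bs u\,\triangle\,\supp\x_0|\le s$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmFixed}(a) and (c)]
For (a), pick $\alpha'\in(\alpha^\star,\alpha)$. Apply Proposition~\ref{propLayers} with $\alpha_0=\alpha^\star$ to the first $\lfloor\alpha'kL\rfloor$ equations, and set $\bs c_i=0$ in the others. The resulting $\bs u$ has overlap $1-o(1)$. Since $\|\x_0\|_{\ell_1}\ge1/\|\x_0\|_\infty$,
\begin{align}
\|\x_0-\sign(\x_0)/\sqrt k\|^2\le2-2/\tilde\mu_0=o(1).\label{nearflat}
\end{align}
Set to zero the entries of $\bs u$ of magnitude below $1/(2\sqrt k)$. By~\eqref{nearflat}, the result is still within $o(1)$ of $\x_0$, and its support differs from that of $\x_0$ in $o(k)$ places. Proposition~\ref{propLocal} now applies to the remaining equations, with $s$ a small constant multiple of $k$.

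For (c), note that $\Phi_\alpha<0$ on $[0,q(\alpha)-\varepsilon/2]$. Hence $q(\alpha_0)>q(\alpha)-\varepsilon/2$ for $\alpha_0<\alpha$ close to $\alpha$. Apply Proposition~\ref{propLayers} with this $\alpha_0$ and tolerance $\varepsilon/4$.
\end{proof}

\subsection{Vanishing fields}

For a weak field, we put all the energy on a fraction $h$ of the coordinates. Once these are decoded, the quadratic terms supply a much stronger field on the others.

\begin{proof}[Proof of Theorem~\ref{thmWeak}(a)]
Split the equations into four batches of size $\lfloor m/4\rfloor$. Let $\Pi$ contain each coordinate independently with probability $h$. In the second batch, take the $c_{ij}$ i.i.d.\ $N(0,1/h)$ for $j\in\Pi$. All other entries of $\bs C$ are zero. Write $\x_\Pi$ for the restriction of $\x_0$ to $\Pi$. The variable $\|\x_\Pi\|^2$ has mean $h$ and variance at most $h\|\x_0\|_\infty^2$, so
\begin{align}
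\|\x_0\|_\infty^2=o(h)\quad\Longrightarrow\quad\|\x_\Pi\|^2=(1+o(1))h\quad\text{w.h.p.}\label{seedEnergy}
\end{align}
Since $kh\to\infty$, the design is admissible, and $\x_\Pi$ is $\lceil2kh\rceil$-sparse w.h.p.

Choose $\beta=o(h)$ with $k\beta\ge1$ and $m\beta/(k\log n)\to\infty$. Put $\epsilon=C\sqrt{\log(n)/m}$, so that $\sqrt k\,\epsilon=o(\sqrt\beta)$ and $\epsilon=o(\beta)$. The batch averages below are controlled entrywise, w.h.p., by Bernstein's inequality. We also use the following fact: if an $s$-sparse vector is known within $\epsilon$ entrywise, keeping the $s$ largest entries of the estimate gives Euclidean error at most $3\sqrt s\,\epsilon$.

We first find a unit vector $\bs u$ with $\la\bs u,\x_0\ra^2\ge\beta$. In the first batch, the average of $b_i(\bs A_i)_{jj}$ is within $\epsilon$ of $x_{0,j}^2$ for all $j$. If one of these averages exceeds $2\beta$, take $\bs u=\bs e_j$. Otherwise $\|\x_0\|_\infty^2\le3\beta$, and~\eqref{seedEnergy} applies. In the second batch, the average of $b_i\bs c_i$ is supported on $\Pi$ and is within $\epsilon/\sqrt h$ of $\x_\Pi$ entrywise. Keeping its $\lceil2kh\rceil$ largest entries gives error $O(\sqrt k\,\epsilon)=o(\sqrt h)$. After normalization we obtain $\la\bs u,\x_0\ra^2=(1+o(1))h\ge\beta$.

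In the third batch, the average of $b_i\bs A_i^T\bs u$ is within $\epsilon$ of $\la\bs u,\x_0\ra\x_0$ entrywise. Keeping its $k$ largest entries and normalizing gives $\pm\x_0$ up to $O(\sqrt{k/\beta}\,\epsilon)=o(1)$. Apply Proposition~\ref{propLocal} to the fourth batch with $s=2k$.
\end{proof}

\subsection{\label{secUpperAux}Auxiliary results}

\subsubsection{Proof of Proposition~\ref{propLayers}}

\paragraph{The design.} Put $\kappa=2/\alpha_0$ and $q^\circ=q(\alpha_0)$, so that $(1+h^2)e^{-\kappa q^\circ}=1-(q^\circ)^2$. Define the power profile
\begin{align}
p(q)=\kappa(1+h^2)e^{-\kappa q}-2q\quad(q\le q^\circ),\qquad p(q)=0\quad(q>q^\circ).\label{profile}
\end{align}
On $[0,q^\circ]$ we have $\Phi_{\alpha_0}\le0$ and $\Phi'_{\alpha_0}\ge0$. These inequalities say that $\kappa(1+h^2)e^{-\kappa q}\ge\kappa(1-q^2)\ge2q$, so $p\ge0$. Let
\[
N(q)=1-q^2+\int_q^1p,\qquad v(q)=p(q)+2q .
\]
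Integration gives $N(q)=(1+h^2)e^{-\kappa q}$ on $[0,q^\circ]$. Hence $\int_0^1p=h^2$, and $v=\kappa N$ on that interval. If $\alpha_0=\alpha^\star$, then $\Phi'_{\alpha_0}(q^\circ)=0$. In this case $p$ is continuous, and $v/N=2q/(1-q^2)\ge\kappa$ beyond $q^\circ$. Define the \emph{active range} to be $[0,1]$ if $\alpha_0=\alpha^\star$, and $[0,q^\circ]$ otherwise. On the active range, $p$ is continuous, $v$ is bounded away from zero, and $v\ge\kappa N$.

Fix a large integer $\ell_0$ and let $q_\ell=\ell/\ell_0$. Assign each coordinate to one of the layers $\ell=0,\dots,\ell_0-1$, independently and uniformly. Give the columns of $h\bs C$ in layer $\ell$ i.i.d.\ $N(0,p_\ell)$ entries, where $p_\ell$ is the average of $p$ over $[q_\ell,q_{\ell+1}]$. Since $\|\x_0\|_\infty\to0$, each layer carries squared norm $1/\ell_0+o(1)$ w.h.p. The design is therefore admissible.

Call layer $\ell$ active if $[q_\ell,q_{\ell+1}]$ lies in the active range. Put $v_\ell=p_\ell+2q_\ell$ and $N_\ell=N(q_\ell)>0$. Fix $\kappa'\in(2/\alpha,\kappa)$, and take $\ell_0>1/\varepsilon$ so large that $v_\ell\ge\kappa'N_\ell$ for all active layers.

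\paragraph{The decoder.} Choose $0<t_1<t_2<1$ with $t_1^2\alpha\kappa'>2$. Let $\chi$ be the Bernstein polynomial of degree $\lceil\log^4n\rceil$, on $[-\log n,\log n]$, of the function $\sign(t)\mathbf 1\{|t|>(t_1+t_2)/2\}$. On this interval $|\chi|\le1$. By Hoeffding's inequality, $\chi(t)$ is within $n^{-10}$ of $0$ for $|t|\le t_1$, and within $n^{-10}$ of $\sign(t)$ for $t_2\le|t|\le\log n$.

Start from $\bs u=0$ and treat the active layers in order. For all $j$ in layer $\ell$, compute from the current $\bs u$
\[
\bs r=\bs b-\cA(\bs u\otimes\bs u)-h\bs C\bs u,\qquad
\bs g_j=h\bs C\bs e_j+\cA(\bs u\otimes\bs e_j+\bs e_j\otimes\bs u),\qquad
\sigma_j=\frac{\sqrt k\,\la\bs r,\bs g_j\ra}{mv_\ell},
\]
and then set $u_j=\chi(\sigma_j)/\sqrt k$. Each layer multiplies the degree by $O(\log^4n)$, so the final degree is $(\log n)^{O(1)}$.

\paragraph{Analysis.} Let $S=\supp\x_0$, and let $\x_<$ be the restriction of $\x_0$ to the layers before $\ell$. We show by induction that, w.h.p., before layer $\ell$ is treated, $\|\bs u-\x_<\|=o(1)$ and all but $o(k)$ entries of $\bs u$ outside $S$ have magnitude at most $n^{-10}$.

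Let $\bs e=\bs b-\cA(\x_<\otimes\x_<)-h\bs C\x_<$. Given the layers, its entries are i.i.d.\ centered Gaussians of variance $\hat N=N_\ell+o(1)$. The $2k$-sparse unit vectors have Gaussian width $O(\sqrt{kL})=O(\sqrt m)$. So do the unit matrices of rank at most two supported on a $2k\times2k$ submatrix. Hence $h\bs C$ and $\cA$ are $O(\sqrt m)$ on these sets w.h.p. Their operator norms are at most $n^2$ w.h.p., so the entries of size $n^{-10}$ are negligible. The induction hypothesis thus gives $\|\bs r-\bs e\|=o(\sqrt m)$. Consequently both $\|\bs r\|^2$ and $\la\bs r,\bs e\ra$ equal $(N_\ell+o(1))m$.

Now condition on the layers, on $\bs b$, on the columns of $\bs C$ in earlier layers, and on the entries of the $\bs A_i$ with both indices in earlier layers. This fixes $\bs u$, $\bs r$ and $\bs e$. The other entries are independent Gaussians conditioned on the value of $\bs e$, which is one linear constraint per equation. So $\bs g_j$ is Gaussian, with mean $x_{0,j}(p_\ell+2\la\bs u,\x_0\ra)\bs e/\hat N$ and covariance at most $(p_\ell+2\|\bs u\|^2)\bs I$. It follows that $\sigma_j$ is Gaussian with
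\[
\E\sigma_j=(1+o(1))\sqrt k\,x_{0,j},\qquad
\operatorname{Var}\sigma_j\le(1+o(1))\frac{kN_\ell}{mv_\ell}\le\frac{1+o(1)}{\alpha\kappa'L}.
\]
In particular, all $|\sigma_j|$ are at most $\log n$ w.h.p. For $j\notin S$, the choice of $t_1$ gives $P(|\sigma_j|>t_1)=o(k/n)$. By~\eqref{nearflat}, all but $o(k)$ of the $j\in S$ in this layer satisfy $P(\sigma_j\sign x_{0,j}<t_2)=o(1)$. By Markov's inequality, there are $o(k)$ errors of either kind w.h.p. Together with~\eqref{nearflat}, this completes the induction. The active layers carry squared norm at least $q^\circ-1/\ell_0-o(1)$, and all layers are active if $\alpha_0=\alpha^\star$.\qed

\subsubsection{Proof of Proposition~\ref{propLocal}}

This is a standard hard thresholding argument. We use~\cite[Theorem 2.3]{CP}: on $d\times d$ matrices, $\cA'/\sqrt{m'}$ has rank-$4$ restricted isometry constant at most $\delta$ with probability $1-Ce^{-c_\delta m'}$, provided $m'\ge C_\delta d$. Let $S=\supp\x_0$. Take a union bound over the sets $W\supset S$ with $|W\setminus S|\le3s$, and polarize. W.h.p., for all such $W$ and all $\bs X,\bs X'$ of rank at most two supported on $W\times W$,
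\begin{align}
|\la\cA'\bs X,\cA'\bs X'\ra/m'-\la\bs X,\bs X'\ra|\le\delta\|\bs X\|\|\bs X'\|.\label{rip}
\end{align}
Let $\mathcal K$ be the set of vectors with at most $s$ nonzero entries outside $\supp\bs u$. It contains $\x_0$, and a nearest point in $\mathcal K$ is found by sorting. Starting from $\bs z=\bs u$, let $\bs z^+$ be a nearest point of $\mathcal K$ to
\[
\bs w=\bs z+\frac2{3m'}\big(\cA'^*\cA'\bs X\big)^T\bs u,\qquad\bs X=\x_0\x_0^T-\bs z\bs z^T .
\]
Let $\bs d=\x_0-\bs z$ and suppose $\|\bs d\|\le c_1$. Let $W$ be the union of the supports of $\x_0,\bs u,\bs z,\bs z^+$. We have
\[
\bs X^T\bs u=\la\x_0,\bs u\ra\bs d+\la\bs d,\bs u\ra\bs z=(\bs I+\x_0\x_0^T)\bs d+O(c_1\|\bs d\|).
\]
The matrix $\bs I-\frac23(\bs I+\x_0\x_0^T)$ has operator norm $1/3$. So~\eqref{rip} gives $\|\bs w_W-\x_0\|\le(1/3+O(c_1+\delta))\|\bs d\|\le0.4\|\bs d\|$ for small $c_1$ and $\delta$. Since $\|\bs z^+-\bs w_W\|\le\|\x_0-\bs w_W\|$, we get $\|\bs z^+-\x_0\|\le0.8\|\bs d\|$.\qed

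\section{\label{secWeak}Failure of polynomial decoders in the setting of a weak field}

\subsection{Proof outline}

We state the criterion in a form that allows part of the signal and part of $\bs A$ to be known, as section~\ref{secSharp} will require. Let $R\subset\R^m$ and $U\subset\R^n$ be subspaces, and let $\x_\star\in U$ have squared norm $q$. We assume that $q$ is bounded away from $1$, and constants may depend on this bound. The unknown part of $\bs A$ will be its projection onto
\begin{align}
\cW=\big(R^\perp\otimes(U\otimes U)^\perp\big)\oplus\big(R\otimes U^\perp\otimes U^\perp\big).\label{defW}
\end{align}
For $\xb\perp U$ with $\|\xb\|^2=1-q$, define an isometry $V=V(\xb):\R^m\to\cW$ by
\begin{align}
V\bs r=P_{R^\perp}\bs r\otimes\frac{\x_\star\otimes\xb+\xb\otimes\x_\star+\xb\otimes\xb}{\sqrt{1-q^2}}+P_R\bs r\otimes\frac{\xb\otimes\xb}{1-q}.\label{defV}
\end{align}
For the signal $\x_\star+\xb$, the equations constrain $P_\cW\bs A$ exactly through $V^T\bs A$.

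\begin{proposition}\label{propCriterion}
Let $k\le m$, and let $D$ be an integer larger than a suitable constant. Let $\mu$ be a measure of mass $|\mu|\le1$ on a finite set of vectors $\xb$ as above. Let $\bs\eta_0\in R$ and $\bs a=\bs a(\xb)\in\R^m$ have norm at most $3\sqrt m$. Suppose that $\vartheta\in(0,1]$ and $s$ satisfy
\begin{gather}
D^2+\frac{k^2\vartheta^4}m\le s\le\frac{k^2\vartheta^2}{mD^9},\label{condS}\\
\iint\exp\Big(3k|\la\xb,\xb'\ra|+\frac{2k\vartheta^2}m|\la\bs a,\bs a'\ra|\Big)\,d\mu(\xb)\,d\mu(\xb')\le e^s,\label{condMoment}
\end{gather}
where $\bs a'=\bs a(\xb')$. Given $\xb$, let $\bs A'$ be a standard Gaussian vector of $\cW$ conditioned on $V^T\bs A'=\bs\eta_0+\bs a$. Then every polynomial map $\bs f:\cW\to\R^n$ of degree at most $D$ satisfies
\[
\int P\big(|\la\bs f(\bs A'),\xb\ra|>\|\bs f(\bs A')\|/D\big)\,d\mu(\xb)\le C|\mu|/D+e^{-s}.
\]
\end{proposition}

In all the lower bounds, we generate the flat random signal as follows. Draw $k$ disjoint blocks of $B=\lfloor n/k\rfloor$ coordinates uniformly at random, and attach one magnitude to each block. Then choose a uniform position and sign in each block. We condition on the blocks, the magnitudes, the design and the auxiliary randomness. The prior $\pi$ is then uniform on $(2B)^k$ unit vectors. We write $\bs\varphi(\x)=h\bs C\x$.

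If two signals use the same position in $\ell$ blocks, then $k|\la\x,\x'\ra|\le2\ell$. Under $\pi\otimes\pi$, the number $\ell$ is binomial with parameters $k$ and $1/B$. Therefore
\begin{align}
\iint e^{5k|\la\x,\x'\ra|}\,d\pi\,d\pi\le e^{Ck^2/n}.\label{priorMoment}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thmWeak}(b) and (c)]
Apply Proposition~\ref{propCriterion} conditionally on $\bs b$, with $U=0$, $R=\R^m$, $\bs\eta_0=\bs b$ and $\bs a=-\bs\varphi(\x)$. Then $\bs A'$ has the law of $\bs A$ given $\bs b$ and $\x_0=\x$. By admissibility, $\|\bs\varphi(\x_0)\|^2\le2h^2m$ and $\|\bs b\|\le3\sqrt m$ w.h.p. Take
\[
D=\lceil n^{\varepsilon/22}\rceil,\qquad\vartheta=D^{-5},\qquad s=\frac{k^2}{mD^{19}} .
\]
In both cases, $1$, $kh^2$ and $k^2/n$ are at most $n^{-\varepsilon}k^2/m=o(s/D^2)$. In particular~\eqref{condS} holds. Let $\mu$ be the posterior restricted to the signals with $\|\bs\varphi(\x)\|^2\le2h^2m$. The second term of the exponent in~\eqref{condMoment} is then at most $4kh^2=o(s)$. It remains to show that w.h.p.
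\begin{align}
\iint e^{3k|\la\x,\x'\ra|}\,d\mu\,d\mu\le e^{o(s)},\label{goalWeak}
\end{align}
possibly after a further restriction of $\mu$ to a set that contains $\x_0$ w.h.p.

(b) The likelihood ratio of $\bs b$ against $N(0,\bs I)$ is $\mathcal L_{\x}=\exp(\la\bs b,\bs\varphi(\x)\ra-\|\bs\varphi(\x)\|^2/2)$. The posterior is $\mathcal L_{\x}\pi/Z$ with $Z=\int\mathcal L_{\x}d\pi$. Since $Z$ is itself a likelihood ratio, $P(Z<1/n)\le1/n$. By a Chernoff bound, $\mathcal L_{\x_0}\le n\exp(\|\bs\varphi(\x_0)\|^2)$ except with probability $1/n$. After restricting to such signals, we have $\mu\le n^2e^{2h^2m}\pi$. As $h^2m\le n^{-2\varepsilon}k^2/m=o(s)$, \eqref{goalWeak} follows from~\eqref{priorMoment}.

(c) Here we also average over $\bs C$. Let $Q$ be the law under which $\bs b\sim N(0,(1+h^2)\bs I)$ is independent of $\bs C$. Define $\mathcal L_{\x}$ and $Z$ relative to $Q$. With $\theta=h^2/(1+h^2)\le1/2$, Mehler's formula gives
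\[
\E_Q\mathcal L_{\x}\mathcal L_{\x'}=(1-\theta\la\x,\x'\ra)^{-m}\le e^{2k|\la\x,\x'\ra|},
\]
since $m\theta\le k$. The data have density $Z$ with respect to $Q$. So the expectation of the left side of~\eqref{goalWeak} on the event $Z\ge1/n$ is at most $n\iint e^{5k|\la\x,\x'\ra|}d\pi\,d\pi$. Markov's inequality and~\eqref{priorMoment} give~\eqref{goalWeak}.
\end{proof}

\subsection{Auxiliary results}

\subsubsection{Two lemmas on polynomials}

For a tensor $\Psi$ with a distinguished slot, $\Psi\cdot\bs\xi$ denotes the contraction of that slot with $\bs\xi$. The first lemma says that a polynomial in quadratic and cubic functions of $\bs\xi$ cannot point toward $\bs\xi$ unless its derivatives are large.

\begin{lemma}\label{lemContraction}
Let $\nu$ be a finitely supported measure on $\R^{n'}$. Let $S(\bs\xi)=\Lambda_2\bs\xi^{\otimes2}+\Lambda_3\bs\xi^{\otimes3}$, where $\Lambda_2,\Lambda_3$ are linear maps into $\cW$ of operator norm at most $\sqrt M$. Let $D\ge1$ and $s\ge12D^2$ be integers. Let $t,\tau>0$ satisfy $\tau\ge18s$, $\tau^2\ge1000\,t^2Ms$ and
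\[
\iint e^{2\tau|\la\bs\xi,\bs\xi'\ra|}\,d\nu\,d\nu\le e^{2s}.
\]
Let $H$ be a Euclidean space and $F:\cW\to H\otimes\R^{n'}$ a polynomial map of degree at most $D$. Then, outside a set of $\nu$-measure $e^{-s/2}$,
\[
\|F(S(\bs\xi))\cdot\bs\xi\|\le\sqrt{18s/\tau}\;\max_{j\ge0}t^{-j}\|(\nabla^jF)(S(\bs\xi))\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that, for any polynomial map $\Psi:\R^{n'}\to H'\otimes\R^{n'}$, outside a set of $\nu$-measure $e^{-s}$,
\begin{align}
\|\Psi(\bs\xi)\cdot\bs\xi\|^2\le\frac{2es}\tau\sum_{a\ge0}\frac{\|\nabla^a\Psi(\bs\xi)\|^2}{\tau^a\,a!}.\label{oneContraction}
\end{align}
Let $\bs g$ be standard Gaussian. Gaussian convolution is invertible on polynomials, so there is a polynomial $\hat\Psi$ with $\E\hat\Psi(\sqrt\tau\bs\xi+\bs g)=\Psi(\bs\xi)$ for all $\bs\xi$. By Parseval's identity in the Hermite basis, $\E\|\hat\Psi(\sqrt\tau\bs\xi+\bs g)\|^2$ equals the sum in~\eqref{oneContraction}.

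Let $\bs Q=\hat\Psi^T\hat\Psi/\|\hat\Psi\|^2$, with $\bs Q=0$ where $\hat\Psi=0$. This is a positive semidefinite $n'\times n'$ matrix of Euclidean norm at most one. Put $r(\bs\xi)=\E\la\bs\xi,\bs Q(\sqrt\tau\bs\xi+\bs g)\bs\xi\ra$. By Cauchy--Schwarz,
\[
\|\Psi(\bs\xi)\cdot\bs\xi\|^2\le r(\bs\xi)\,\E\|\hat\Psi(\sqrt\tau\bs\xi+\bs g)\|^2 .
\]
Jensen's inequality, a Gaussian shift and Cauchy--Schwarz give
\begin{align*}
\int r^s\,d\nu&\le\E\Big\la\bs Q(\bs g)^{\otimes s},\int\bs\xi^{\otimes2s}e^{\sqrt\tau\la\bs g,\bs\xi\ra-\tau\|\bs\xi\|^2/2}\,d\nu\Big\ra\\
&\le\Big(\iint\la\bs\xi,\bs\xi'\ra^{2s}e^{\tau\la\bs\xi,\bs\xi'\ra}\,d\nu\,d\nu\Big)^{1/2}\le(2s/\tau)^s .
\end{align*}
The last step uses $y^{2s}\le(2s/(e\tau))^{2s}e^{\tau|y|}$. Hence $\nu(r>2es/\tau)\le e^{-s}$, which proves the claim.

\emph{Step 2.} For $0\le j\le D$ and $p_1,\dots,p_j\in\{2,3\}$, consider
\[
(\nabla^jF)(S(\bs\xi))\circ(\Lambda_{p_1}\otimes\dots\otimes\Lambda_{p_j})\in H\otimes(\R^{n'})^{\otimes(1+p_1+\dots+p_j)} .
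\]
Let $\mathcal F$ be the indexed family of polynomials in $\bs\xi$ obtained by contracting any subset of these $\R^{n'}$ slots with $\bs\xi$. Put $\sigma=18s/\tau\le1$. Give a member $\Psi$ with $j$ derivatives and $i$ contracted slots the weight $\omega(\Psi)=(t\sqrt M)^j\sigma^{i/2}$. Note that $i\le1+3D\le4D$.

There are at most $\sum_{j\le D}2^j2^{1+3j}(1+3j)\le e^{6D}$ pairs formed by a member and one of its free slots. So, outside a set of measure $e^{6D-s}\le e^{-s/2}$, inequality~\eqref{oneContraction} holds for all these pairs. Fix such a $\bs\xi$, and let
\[
X=\max_{\Psi\in\mathcal F}\|\Psi(\bs\xi)\|/\omega(\Psi).
\]

Up to permutations of slots, the gradient of a member $\Psi$ is a sum of members. Indeed, the derivative can free one of the $i$ contracted slots, which divides the weight by $\sqrt\sigma$. It can also fall on $S(\bs\xi)$. This produces five terms, each with one more derivative and at least one more contraction, and these terms vanish if $j=D$. The total weight of all the terms is at most
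\[
\big(4D/\sqrt\sigma+5t\sqrt{M\sigma}\big)\,\omega(\Psi)\le(0.28+0.68)\sqrt\tau\,\omega(\Psi).
\]
Iterating, $\|\nabla^a\Psi(\bs\xi)\|\le X\tau^{a/2}\omega(\Psi)$ for all $a$. By~\eqref{oneContraction},
\[
\|\Psi(\bs\xi)\cdot\bs\xi\|^2\le\frac{2e^2s}\tau X^2\omega(\Psi)^2=\frac{e^2}9X^2\,\omega(\Psi\cdot\bs\xi)^2 .
\]
Since $e^2<9$, either $X=0$ or the maximum is attained at a member with no contraction. In both cases $X\le\max_jt^{-j}\|(\nabla^jF)(S(\bs\xi))\|$. Finally, $F(S(\bs\xi))\cdot\bs\xi$ is a member of weight $\sqrt\sigma$.
\end{proof}

The second lemma is a vector form of Kane's inequality~\cite{Kane}. We include its proof.

\begin{lemma}\label{lemKane}
Let $F$ be a polynomial map of degree at most $D$ between Euclidean spaces, and let $\bs G$ be standard Gaussian. Then $P(\|\nabla F(\bs G)\|>t\|F(\bs G)\|)\le CD^2/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $\bs G'$ and $\bs y$ be further independent standard Gaussians. Then $p(\psi)=\la\bs y,F(\bs G\cos\psi+\bs G'\sin\psi)\ra$ is a trigonometric polynomial of degree at most $D$. Unless it vanishes identically, $|p'/p|\le D+\sum_z|e^{i\psi}-z|^{-1}$, where the sum is over at most $2D$ complex roots. So the set of $\psi\in[0,2\pi]$ with $|p'|>t|p|$ has length at most $CD^2/t$. The law of $(p(\psi),p'(\psi))$ does not depend on $\psi$, and therefore $P(|p'(0)|>t|p(0)|)\le CD^2/t$.

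Now condition on $\bs G$. By the Paley--Zygmund inequality, $|p'(0)|\ge\|\nabla F(\bs G)\|/2$ with probability at least an absolute constant $c>0$. Also $|p(0)|\le C\|F(\bs G)\|$ with probability at least $1-c/2$. Both hold with probability at least $c/2$, and the lemma follows.
\end{proof}

\subsubsection{Proof of Proposition~\ref{propCriterion}}

Condition~\eqref{condS} implies $\vartheta^2\le D^{-9}$ and $s\le kD^{-18}$. Let $\bs G$ be a standard Gaussian vector of $\cW$, the same for all $\xb$, and put $\bs g=V(\xb)^T\bs G$. We can realize $\bs A'$ as
\[
\bs A'=\bs G+V(\xb)(\bs\eta_0+\bs a-\bs g)=\bs G+S(\bs\xi),\qquad
\bs\xi=\Big(\xb,\ \frac\vartheta{\sqrt m}(\bs a-\bs g)\Big)\in\R^{n+m}.
\]
Since $\bs\eta_0\in R$, the term $V(\xb)\bs\eta_0$ is quadratic in $\xb$. By~\eqref{defV}, the remaining terms are quadratic or cubic in $\bs\xi$. So $S$ has the form required by Lemma~\ref{lemContraction}, with $M=Cm/\vartheta^2$.

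\emph{The moment condition.} Fix $\xb,\xb'$, and put $z=\la\xb,\xb'\ra$ and $u=2k\vartheta^2/m\le2D^{-9}$. Then
\[
2k|\la\bs\xi,\bs\xi'\ra|\le2k|z|+u|\la\bs a,\bs a'\ra|+u\big(|\la\bs a,\bs g'\ra|+|\la\bs g,\bs a'\ra|+|\la\bs g,\bs g'\ra|\big).
\]
The variables $\la\bs a,\bs g'\ra$ and $\la\bs g,\bs a'\ra$ are centered Gaussians of variance at most $9m$. The variable $\la\bs g,\bs g'\ra$ is a quadratic form in $\bs G$ whose matrix has operator norm at most $1$ and Euclidean norm at most $\sqrt m$. Its mean is the trace of
\[
V(\xb)^TV(\xb')=\frac{2qz+z^2}{1-q^2}P_{R^\perp}+\frac{z^2}{(1-q)^2}P_R,
\]
which is $O(m|z|)$. By H\"older's inequality, the exponential of the last group of three terms has expectation at most
\[
2\exp(Cum|z|+Cu^2m)\le2\exp(k|z|+Cs).
\]
Together with~\eqref{condMoment}, this gives $\E_{\bs G}\iint e^{2k|\la\bs\xi,\bs\xi'\ra|}d\mu\,d\mu\le e^{Cs}$. Put $s'=\lceil C's\rceil$ for a large constant $C'\ge12$. By Markov's inequality, the double integral is at most $e^{2s'}$ except for a set of $\bs G$ of probability $e^{-2s}$.

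\emph{The contractions.} Fix $\bs G$ outside that set, and let $\nu$ be the image of $\mu$ under $\xb\mapsto\bs\xi$. For large $D$, the hypotheses of Lemma~\ref{lemContraction} hold with $\tau=k$, $t=D^4$ and $s'$ in place of $s$. Moreover $\sqrt{18s'/k}\le D^{-8}$. Put
\[
\mathcal N=\max_jt^{-j}\|\nabla^j\bs f(\bs A')\|.
\]
Apply the lemma to $\bs f(\bs G+\cdot)$, with its output as the distinguished slot. For $1\le j\le D$, apply it also to $\nabla^j\bs f(\bs G+\cdot)$, distinguishing either of the two $\R^n$ slots of the first derivative; recall that $\cW\subset\R^m\otimes\R^n\otimes\R^n$. In each case we embed $\R^n$ in $\R^{n+m}$, so that contraction with $\bs\xi$ is contraction with $\xb$. Every term of~\eqref{defV} contains a factor $\xb$. So, outside a set of $\mu$-measure $(2D+1)e^{-6s}$,
\begin{align}
|\la\bs f(\bs A'),\xb\ra|\le D^{-8}\mathcal N,\qquad
\|V^T\nabla^j\bs f(\bs A')\|\le CD^{-8}t^j\mathcal N\quad(1\le j\le D),\label{normalDerivatives}
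\end{align}
where $V^T$ acts on one derivative. The exceptional sets so far have total measure at most $e^{-s}$.

\emph{The tangential derivatives.} Given $\xb$, the vector $\bs A'$ is standard Gaussian on an affine subspace whose direction has projector $P=\bs I-VV^T$. Apply Lemma~\ref{lemKane} to the restriction of $\bs f$ to this subspace and to its successive derivatives. With probability at least $1-CD^3/t=1-C/D$, we get $\|P^{\otimes j}\nabla^j\bs f\|\le t^j\|\bs f\|$ at $\bs A'$ for all $j\le D$. By the symmetry of $\nabla^j\bs f$,
\[
\|\nabla^j\bs f\|\le\|P^{\otimes j}\nabla^j\bs f\|+j\|V^T\nabla^j\bs f\| .
\]
Using~\eqref{normalDerivatives}, we obtain $\mathcal N\le\|\bs f\|+CD^{-7}\mathcal N$, and so $\mathcal N\le2\|\bs f\|$. The first inequality in~\eqref{normalDerivatives} concludes the proof.\qed

\section{\label{secSharp}General designs at a fixed field strength}

We now prove Theorem~\ref{thmFixed}(b). The field may carry a constant fraction of the entropy of the signal, so the posterior need not satisfy~\eqref{condMoment}. We give the decoder additional information until it does. We then show that, below the threshold, this procedure stops before it has revealed much more than a fraction $q(\alpha)$ of the signal.

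\subsection{General outline}

We keep the block prior $\pi$ of section~\ref{secWeak}. For a set $T\subset[k]$ of blocks, $\x_T$ is the restriction of $\x$ to these blocks. Choose $\bar q\in(q(\alpha),q(\alpha)+\varepsilon)$ with $\bar q<1$ and $\Phi_\alpha(\bar q)>0$. Put
\[
\rho=\Phi_\alpha(\bar q)/3,\qquad\bar k=\lfloor\bar qk\rfloor,\qquad\zeta=n^{-c},\qquad K=\zeta^6k,\qquad D=\lceil\zeta^{-1/10}\rceil,
\]
where $c>0$ satisfies $15c<\gamma$ and $17c<\rho(1-\gamma)$. Then $\zeta^{-8}\le e^{\rho L/2}$ for large $n$, and $k\zeta^{14}/\log n\to\infty$. We prove the theorem with $\delta=c/10$.

\paragraph{States.} An oracle that knows $\x_0$ sends a sequence of messages. The state consists of a set $T$ of blocks on which the signal is known, subspaces $U\subset\R^n$ and $R\subset\R^m$, and the set $\cX$ of signals compatible with the messages. The subspace $U$ contains the known vector $\x_T$ and is supported on the blocks of $T$. Initially $T=\emptyset$, $U=0$, $R=0$ and $\cX=\supp\pi$. The sets $T,U,R$ only grow. After each message we reveal $P_{\cW^\perp}\bs A$, with $\cW$ as in~\eqref{defW}. The \emph{history} consists of $\bs b$, the messages, and the revealed part of $\bs A$.

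Put $q=\|\x_T\|^2=(1+o(1))|T|/k$ and $d=\dim R$, and take $\x_\star=\x_T$ in~\eqref{defV}. For $\x\in\cX$, let $\xb=\x-\x_T$ and
\begin{gather*}
\bs e(\x)=\bs b-\bs\varphi(\x)-\cA(\x_T\otimes\x_T),\qquad\bs J\xb=\cA(\x_T\otimes\xb+\xb\otimes\x_T),\\
\bs\eta(\x)=\frac{P_{R^\perp}\bs e(\x)}{\sqrt{1-q^2}}+\frac{P_R(\bs e(\x)-\bs J\xb)}{1-q}.
\end{gather*}
The functions $\bs e$, $P_R\bs J$ and $\bs\eta$ are determined by the history. The equations for the signal $\x$ read $V(\xb)^T\bs A=\bs\eta(\x)$. If $P_\cW\bs A$ is replaced by a fresh standard Gaussian, the density of $\bs\varphi(\x)+\cA(\x\otimes\x)$ at the point $\bs b$ is
\begin{align}
\Gamma(\x)=(2\pi)^{-m/2}(1-q^2)^{-(m-d)/2}(1-q)^{-d}\,e^{-\|\bs\eta(\x)\|^2/2}.\label{likelihood}
\end{align}
Let $\mu$ be the probability measure on $\cX$ proportional to $\Gamma$.

\paragraph{Moves.} At each stage, the oracle makes the first of the following moves that applies. All choices are made according to orders fixed in advance.
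\begin{enumerate}
\item[(S)] \emph{Seed.} Let $I\subset[k]\setminus T$ with $|I|\ge\zeta^8k$. Call a value $\bs z$ of $\x_I$ \emph{heavy} if $\mu(\x_I=\bs z)\ge e^{-\rho L|I|}$. If $\x_{0,I}$ is heavy for some such $I$, send the first such $I$ and the rank of $\x_{0,I}$ among its at most $e^{\rho L|I|}$ heavy values. Add $I$ to $T$ and $\x_{0,I}$ to $U$. If this would give $|T|\ge\bar k$, use only the first $\bar k-|T|$ blocks of $I$ in this update, reveal the corresponding part of $\bs A$, and \emph{abort}.
\item[(D)] \emph{Direction.} The candidates are the unit vectors $\bs r(\x')=P_{R^\perp}\bs e(\x')/\|P_{R^\perp}\bs e(\x')\|$, for the $\x'\in\cX$ at which they are defined. Let
\[
\mathcal H_{\bs r}=\{\x\in\cX:|\la\bs r,\bs e(\x)\ra|\ge\zeta\sqrt m\}.
\]
Build a list greedily: as long as some candidate $\bs r$ is such that $\mathcal H_{\bs r}$ has $\mu$-mass at least $e^{-K}$ outside the sets already listed, append it. The list has at most $e^K$ terms. If $\x_0$ lies in a listed set, send the index of the first one, and add the corresponding $\bs r$ to $R$.
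\item[(H)] \emph{Halt.}
\end{enumerate}
There are at most $m+k+1$ stages. At each stage, let $\cX_0\subset\cX$ be the set of signals for which the oracle would halt. It is determined by the history.

\paragraph{A typical event.} Let $\mathcal E$ be the event that $\|\bs b\|^2\le(1+h^2+o(1))m$ and that, for all $T\subset T'\subset[k]$,
\begin{align}
\|\cA(\x_{0,T'}\otimes\x_{0,T'}-\x_{0,T}\otimes\x_{0,T})\|^2=(1+o(1))\,m\,(\|\x_{0,T'}\|^4-\|\x_{0,T}\|^4).\label{typical}
\end{align}
Here $o(1)$ is bounded by a deterministic sequence that tends to zero slowly enough. The first condition holds w.h.p.\ by admissibility. The second holds w.h.p.\ by the chi-squared tail bound, since there are $3^k$ pairs and $m/k\to\infty$. On $\mathcal E$, at every stage,
\begin{align}
\|\bs e(\x_0)\|^2=(1+o(1))(1-q^2)m,\qquad\|\bs\eta(\x_0)\|\le2\sqrt m.\label{typicalConsequence}
\end{align}
The second bound uses $\bs e(\x_0)-\bs J\xb_0=\cA(\xb_0\otimes\xb_0)$.

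The following three results are proved in section~\ref{secSharpAux}. Note that a given sequence of messages can be \emph{replayed} on any data $(\bs b,\bs A)$ without knowing $\x_0$. If at some point no compatible signal remains, the replay stops with $\cX=\emptyset$. Let $Q$ be the law under which $\bs A$ is standard Gaussian and $\bs b$ is independent of it, with the density $p_0$ of $N(0,(1+h^2)\bs I)$.

\begin{lemma}\label{lemConditioning}
Given the history, $\x_0$ has law $\mu$. Given the history and $\x_0=\x$, the vector $P_\cW\bs A$ is a standard Gaussian conditioned on $V(\xb)^T\bs A=\bs\eta(\x)$. Moreover, fix a sequence $w$ of messages and an event $\mathcal B(\x)$ determined by $\x$ and by the history after $w$. Then
\begin{align}
P\big(\text{the messages start with }w,\ \mathcal B(\x_0)\big)=(2B)^{-k}\,\E_Q\sum_{\x\in\cX}\mathbf 1_{\mathcal B(\x)}\frac{\Gamma(\x)}{p_0(\bs b)},\label{changeOfMeasure}
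\end{align}
where $\cX$ and $\Gamma$ are obtained by replaying $w$.
\end{lemma}

\begin{proposition}\label{propAbort}
There is a constant $C_0$ such that, on $\mathcal E$, we have $d\le C_0\zeta^{-6}$ at every stage. The oracle aborts with probability $o(1)$.
\end{proposition}

The directions sent by the oracle form an orthonormal basis $\bs r_1,\dots,\bs r_d$ of $R$. To \emph{round} a vector of $R$ means to round its coordinates in this basis to the nearest integers.

\begin{proposition}\label{propHalt}
Consider a history with $d\le C_0\zeta^{-6}$ and a rounded vector $\bs\eta_0\in R$ of norm at most $3\sqrt m$. Let $\mu'$ be the restriction of $\mu$ to the $\x\in\cX_0$ such that $\|\bs\eta(\x)\|\le2\sqrt m$ and $P_R\bs\eta(\x)$ rounds to $\bs\eta_0$. Then $\mu'$ satisfies the hypotheses of Proposition~\ref{propCriterion} with $\bs a=\bs\eta-\bs\eta_0$, $\vartheta^2=\zeta^7$ and $s=Ck\zeta^8$, for a suitable constant $C$.
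\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmFixed}(b)]
Given a history, the decoder is a polynomial of degree at most $D$ in $P_\cW\bs A$. If $d\le C_0\zeta^{-6}$, then Lemma~\ref{lemConditioning} and Proposition~\ref{propHalt} let us apply Proposition~\ref{propCriterion} to each of the at most $n^d$ values of $\bs\eta_0$. Consider the event that the oracle halts at this stage, that $\|\bs\eta(\x_0)\|\le2\sqrt m$, and that $|\la\bs f,\xb_0\ra|>\|\bs f\|/D$. Its conditional probability is at most $C\mu(\cX_0)/D+n^de^{-s}$.

Take expectations and sum over the stages. The oracle halts at most once, so the first terms add up to at most $C/D$. The second terms add up to $o(1)$, because $d\log n=O(\zeta^{-6}\log n)=o(s)$. By~\eqref{typicalConsequence} and Proposition~\ref{propAbort}, w.h.p.\ the oracle halts with $|T|<\bar k$ and
\[
|\la\bs f,\x_0\ra|\le|\la\bs f,\x_T\ra|+|\la\bs f,\xb_0\ra|\le\big(\sqrt{\bar q}+o(1)\big)\|\bs f\| .
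\]
Since $\bar q<q(\alpha)+\varepsilon$, this proves the theorem.
\end{proof}

The argument uses $\bs\varphi$ only through the bound on $\|\bs\varphi(\x_0)\|$. It therefore also covers nonlinear fields of the same energy that are chosen independently of $\bs A$.

\subsection{\label{secSharpAux}Auxiliary results}

\subsubsection{Proof of Lemma~\ref{lemConditioning}}

Fix $\x$ and $w$. The replay reads the coordinates of $\bs A$ along an orthonormal family, in batches. Each batch of directions is determined by $\bs b$ and the earlier readings. Under $Q$, the readings are i.i.d.\ standard Gaussians independent of $\bs b$.

Given $\x_0=\x$, the density of $\bs b$ is the initial value of $\Gamma(\x)$. Given also $\bs b$, the tensor $\bs A$ is a standard Gaussian conditioned on the equations. Suppose that $\x$ is still compatible with the messages. By Bayes' rule for Gaussian vectors, the next batch of readings has conditional density $\Gamma_{\rm new}(\x)/\Gamma_{\rm old}(\x)$ with respect to the standard Gaussian law. The unread part remains a standard Gaussian conditioned on the equations. The product of these ratios telescopes. So, on $\{\x\in\cX\}$, the history has density $\Gamma(\x)/p_0(\bs b)$ with respect to its law under $Q$.

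Each message is a function of $\x_0$ and of the preceding history. Hence the messages for $\x_0=\x$ start with $w$ if and only if $\x\in\cX$. Summing over the uniform prior gives~\eqref{changeOfMeasure} and identifies the posterior as $\mu$.\qed

\subsubsection{Proof of Proposition~\ref{propAbort}}

\emph{Counting the messages.} The sets sent in moves (S) are disjoint, so there are at most $\zeta^{-8}$ such moves. On $\mathcal E$, the quantity $\|P_R\bs e(\x_0)\|^2$ stays in $[0,2m]$. A move (D) increases it by at least $\zeta^2m$. By~\eqref{typical}, a move (S) from $q$ to $q'$ changes $\bs e(\x_0)$ by a vector of norm at most $2\sqrt{m(q'-q)}$, and so decreases the quantity by at most $Cm\sqrt{q'-q}$. By Cauchy--Schwarz, the total decrease is at most $Cm\zeta^{-4}$. The number $d$ of moves (D) is therefore at most $C_0\zeta^{-6}$.

A sequence of messages obeying these bounds is specified by the order of the moves, the sets, the ranks and the indices. The number of such sequences is at most
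\begin{align}
2^{O(\zeta^{-8})}\,(1+\zeta^{-8})^k\,e^{\rho kL}\,e^{C_0\zeta^{-6}K}\le e^{2\rho kL}.\label{countMessages}
\end{align}

\emph{Bounding the likelihood.} Fix such a sequence $w$ that ends with an abort. It determines $d$ and the final set $T$, with $|T|=\bar k$ and $q=\bar q+o(1)$. Let $\mathcal B(\x)$ be the event that $\|\bs b\|^2\le(1+h^2+o(1))m$ and $\|\bs e(\x)\|^2=(1+o(1))(1-q^2)m$. Then $\mathcal E$ implies $\mathcal B(\x_0)$.

Write $\bs e=\bs e(\x)$, and let $\bs\beta$ be the rounding of $P_R\bs e/(1-q^2)$. Completing squares gives
\begin{gather*}
\frac{\|P_R(\bs e-\bs J\xb)\|^2}{(1-q)^2}\ge2\la\bs\beta,\bs e-\bs J\xb\ra-(1-q)^2\|\bs\beta\|^2,\\
2\la\bs\beta,\bs e\ra-(1-q^2)\|\bs\beta\|^2\ge\frac{\|P_R\bs e\|^2}{1-q^2}-d .
\end{gather*}
Since $(1-q^2)-(1-q)^2=2q(1-q)$, it follows that
\[
\|\bs\eta(\x)\|^2\ge\frac{\|\bs e\|^2}{1-q^2}-d-2\la\bs\beta,\bs J\xb\ra+2q(1-q)\|\bs\beta\|^2 .
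\]
Insert this in~\eqref{likelihood} and use $d=o(m)$. On $\mathcal B(\x)$,
\begin{align}
\frac{\Gamma(\x)}{p_0(\bs b)}\le e^{o(m)}\Big(\frac{1+h^2}{1-q^2}\Big)^{m/2}\sum_{\bs\beta}\exp\big(\la\bs\beta,\bs J\xb\ra-q(1-q)\|\bs\beta\|^2\big).\label{likelihoodBound}
\end{align}
The sum runs over $\bs\beta=\sum_i\beta_i\bs r_i$ with integers $|\beta_i|\le C\sqrt m$. It has at most $n^d=e^{o(m)}$ terms.

\emph{Each term has mean at most one.} Fix the integers $\beta_i$, and fix a value $\xb$ of the signal on the blocks outside the final $T$. Let $I_1,I_2,\dots$ be the sets added to $T$. Then
\[
\la\bs\beta,\bs J\xb\ra=\sum_{i,a}\beta_i\,\big\la\bs A,\ \bs r_i\otimes(\x_{I_a}\otimes\xb+\xb\otimes\x_{I_a})\big\ra .
\]
The tensors in this sum are mutually orthogonal. The tensor indexed by $(i,a)$ becomes known in the replay at the move that names the later of $\bs r_i$ and $\x_{I_a}$, and its coordinate is read just after that move. Just before the move, the tensor lies in the unread space $\cW$. Indeed, $\xb\perp U$ at all stages. If $\bs r_i$ is the later one, then $\bs r_i\perp R$ and $\x_{I_a}\otimes\xb+\xb\otimes\x_{I_a}\perp U\otimes U$. If $\x_{I_a}$ is the later one, then $\bs r_i\in R$ and $\x_{I_a}\perp U$.

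So under $Q$, given the past, the coordinates read at each move are independent centered Gaussians. Their variances $2(1-q)\|\x_{I_a}\|^2$ are determined by $w$. Weighted by the $\beta_i^2$, these variances add up to $2q(1-q)\|\bs\beta\|^2$. The exponential in~\eqref{likelihoodBound} is thus the final value of a positive martingale started at $1$. Its expectation on the event that the replay is completed is at most one.

\emph{Conclusion.} All the signals in $\cX$ agree on $T$. The sum in~\eqref{changeOfMeasure} can therefore be bounded by a sum over the $(2B)^{k-\bar k}$ values of $\xb$. Using $2B\ge n/k$, we get
\[
P(\text{the messages are }w,\ \mathcal E)\le(2B)^{-\bar k}\Big(\frac{1+h^2}{1-q^2}\Big)^{m/2}e^{o(m)}\le e^{-(\Phi_\alpha(\bar q)-o(1))kL}.
\]
Since $\Phi_\alpha(\bar q)=3\rho$, a union bound using~\eqref{countMessages} shows that the oracle aborts with probability at most $P(\mathcal E^c)+e^{-(\rho-o(1))kL}=o(1)$.\qed

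\subsubsection{Proof of Proposition~\ref{propHalt}}

Fix $\x'$ in the support of $\mu'$. Let $\ell(\x,\x')$ be the number of blocks outside $T$ in which $\x$ and $\x'$ use the same position. Then $k|\la\xb,\xb'\ra|\le2\ell(\x,\x')$. No signal of $\cX_0$ takes a heavy value. So, for $\ell\ge\zeta^8k$ and large $n$,
\[
\mu'\big(\x:\ell(\x,\x')=\ell\big)\le\binom k\ell2^\ell e^{-\rho L\ell}\le\big(2e\zeta^{-8}e^{-\rho L}\big)^\ell\le e^{-13\ell}.
\]
It follows that
\begin{align}
\iint e^{6k|\la\xb,\xb'\ra|}\,d\mu'\,d\mu'\le e^{12k\zeta^8}+1.\label{momentSignal}
\end{align}

Next, $P_{R^\perp}\bs a=P_{R^\perp}\bs e/\sqrt{1-q^2}$ has norm at most $2\sqrt m$, and $\|P_R\bs a\|^2\le d\le\zeta m$. In particular $\|\bs a\|\le3\sqrt m$. Moreover $|\la\bs a,\bs a'\ra|\le C\zeta m$ unless $\bs r(\x')$ is defined and $\x\in\mathcal H_{\bs r(\x')}$. The set $\cX_0$ avoids all the listed sets, and the list cannot be extended. Hence $\mu'(\mathcal H_{\bs r(\x')})<e^{-K}$. With $\vartheta^2=\zeta^7$ and $K=\zeta^6k$, we get
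\begin{align}
\iint e^{4k\vartheta^2|\la\bs a,\bs a'\ra|/m}\,d\mu'\,d\mu'\le e^{Ck\zeta^8}+e^{36k\zeta^7-K}\le2e^{Ck\zeta^8}.\label{momentResidual}
\end{align}
By Cauchy--Schwarz, \eqref{momentSignal} and~\eqref{momentResidual} give~\eqref{condMoment} with $s=Ck\zeta^8$.

It remains to check~\eqref{condS}. We have $k\le m$ for large $n$, and both $D^2$ and $k^2\zeta^{14}/m$ are $o(k\zeta^8)$. Finally, $smD^9/(k^2\vartheta^2)=O(\zeta^{1/10}L)=o(1)$.\qed

\end{document}
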